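# In Simple Communication Games, When Does Better Evidence Benefit the Receiver in Large Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exactly when no set of states is *fragile*, a condition on how very unlikely types affect communication among the likely ones. Games are finite, the equilibrium is receiver-optimal, and the evidence is a public sample from a finite, full-support experiment that identifies the state. "Better" means strictly more informative about every pair of states. No set is fragile, whatever the number of actions, if there are at most three states, or if each state has a unique best action and

1. the game is cheap talk, or
2. there are at most two messages.

If some set is fragile, then for every $N$ there is an experiment and a garbling of it such that, eventually, $k$ draws of the garbling beat $Nk$ draws of the original. We also find the exponential rate of the receiver's loss: always in games without fragile sets, and in any simple game for almost all priors and experiments with more signals than states.

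*JEL Classifications:* C72; D82; D83

## 1 Introduction

> *There shallow draughts intoxicate the brain,*
> *And drinking largely sobers us again.*
>
> Alexander Pope, *An Essay on Criticism*

A receiver who gathers public evidence before hearing from an informed sender may regret it, because the evidence changes what the sender can credibly say. Whitmeyer (2020) studies this problem in *simple* games, where messages do not enter the receiver's payoff directly. He shows that her best equilibrium payoff is convex in the prior if there are two states. It is also convex if she has two actions and, in addition, there are three states, or two messages, or talk is cheap. Beyond these cases, information can hurt her.

We ask whether the harm goes away when evidence is plentiful. Suppose the players see $k$ independent draws of an experiment before they communicate. The receiver's payoff tends to its full-information level as $k$ grows. Does she eventually prefer a more informative experiment to a less informative one? Does she prefer more draws to fewer?

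In a large sample, her loss comes from rare realizations that leave several states in contention. The other states have been all but ruled out. They can still matter, because their relative odds determine how she reads a message that no contender sends, and so whether the contenders are tempted to send it. A better experiment may change which of these states is the least implausible, and thereby destroy communication just when she needs it. We call a set of contenders *fragile* if it is exposed in this way.

Fragility turns out to be the only obstacle. Our results for finite simple games are as follows.

1. If no set is fragile, an experiment eventually does at least as well as any garbling that loses information about every pair of states. Also, a fixed number of additional draws never hurts, whatever the current sample size (Theorem 3.1).
2. No set is fragile if there are at most three states. The same holds for cheap talk and for two messages, provided each state has a unique best action. So in large samples Whitmeyer's three conditions do not need the restriction to two actions.
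3. If some set is fragile, a garbling can be worth more than any given multiple of the sample size (Theorem 4.1). This happens already with four states, three messages and two actions.
4. For almost all priors and experiments with more signals than states, the loss decays at a Chernoff rate that is constrained by how the data rank the states outside contention (Theorem 5.1).

Section 2 gives the model. Sections 3 and 4 contain the positive and negative results, Section 5 gives the general rate, and Section 6 concludes.

### 1.1 Related Work

The closest paper is Whitmeyer (2020), whose model and equilibrium selection we use. Its companion, Whitmeyer (2019), restores convexity with two actions by letting the receiver garble the sender's message. Chen (2012) shows that better public news can hurt the receiver in cheap talk, and Jain and Roy (2026) design public news about a conflict of interest. These papers do not study large samples.

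For a single decision maker, Moscarini and Smith (2002) rank experiments in large samples by the Chernoff (1952) information of the hardest pair of states. Mu, Pomatto, Strack and Tamuz (2021) study Blackwell dominance in large samples. Frick, Iijima and Ishii obtain rate comparisons for coordination games with private signals (2023) and for biased learners (2024). Here updating is Bayesian and evidence is public, yet the rate can reverse the Blackwell (1953) order.

The multi-state Chernoff number in Section 3 is the optimal exponent for excluding one of several hypotheses (Mishra, Nussbaum and Wilde 2023). It is also well known that unsent messages and unlikely types can govern equilibrium play (Cho and Kreps 1987; Fudenberg, Kreps and Levine 1988). Our orderings of unlikely states are lexicographic beliefs in the sense of Blume, Brandenburger and Dekel (1991). The reduction to finitely many extreme beliefs in Appendix A.1 adapts an idea from persuasion (Lipnowski and Mathevet 2017).

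## 2 The Model

The sets of states $\Theta$, messages $M$ and actions $A$ are finite, and $n=|\Theta|\ge2$. The common prior $\mu_0$ has full support.

**Stage 1 (Sampling).** An *experiment* $\zeta=(P_\theta)_{\theta\in\Theta}$ is a family of distributions on a finite set $Y$ of signals. We always require the $P_\theta$ to have full support and to be pairwise distinct. Both players see $k$ conditionally independent draws. We also write $P_\theta(y)$ for the probability of a sample $y\in Y^k$.

**Stage 2 (Communication).** The sender learns $\theta$ and chooses $m$. The receiver sees $m$ and chooses $a$. Payoffs are $u_S(m,a,\theta)$ and $u_R(m,a,\theta)$.

The game is *simple* if $u_R$ does not depend on $m$, which we assume unless we say otherwise. It is *cheap talk* if $u_S$ does not depend on $m$. It has *no ties* if each $u_R(\cdot,\theta)$ has a unique maximizer $a(\theta)$.

Equilibrium means perfect Bayesian equilibrium with unrestricted off-path beliefs. Let $V(\mu)$ be the receiver's highest equilibrium payoff at the public belief $\mu$, and let $W_k(\zeta)$ be its expectation after $k$ draws.

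**Definition 2.1.** An experiment $\zeta'$ is a *strict garbling* of $\zeta$ if $P'_\theta=P_\theta\Gamma$ for a stochastic matrix $\Gamma$ that, for each pair of states, merges two signals with different likelihood ratios for that pair. Two signals are *merged* if $\Gamma$ sends both to a common signal with positive probability.

A game *rewards better evidence* if, for every prior, every $\zeta$ and every strict garbling $\zeta'$, we have $W_k(\zeta)\ge W_k(\zeta')$ for all sufficiently large $k$.

It is convenient to work with losses. Let $r(a,\theta)=\max_b u_R(b,\theta)-u_R(a,\theta)$, with maximum $\bar r$. Define
$$h(x)=\min_a\sum_\theta r(a,\theta)x_\theta,\qquad \ell(\mu)=\sum_\theta\mu(\theta)\max_a u_R(a,\theta)-V(\mu).$$
Extend $\ell$ to all strictly positive vectors, written $x\gg0$, by homogeneity of degree one. Then $W_k(\zeta)$ is the full-information payoff minus
$$L_k(\zeta)=\sum_{y\in Y^k}\ell(x(y)),\qquad x_\theta(y)=\mu_0(\theta)P_\theta(y).\tag{1}$$
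The receiver can ignore the message, so for any state $\theta^*$,
$$0\le\ell(x)\le h(x)\le\bar r\sum_{\theta\ne\theta^*}x_\theta.\tag{2}$$

Throughout, $S$ is a nonempty set of states and $T=\Theta\setminus S$. We write $x_T$ for the restriction of $x$ to $T$, and $|x_T|$ for the sum of its entries.

**Definition 2.2.** A strictly positive vector $\nu\in\mathbb R^T$ *spares* $S$ if $\ell(\mathbf 1_S,\varepsilon\nu)\to0$ as $\varepsilon\downarrow0$. For $S=\Theta$, the vector is empty and the condition is $\ell(\mathbf 1)=0$.

Thus $\nu$ spares $S$ if the receiver decides almost perfectly when the states outside $S$ are rare and have relative odds $\nu$.

**Definition 2.3.** The set $S$ is *sturdy* if every $\nu\gg0$ spares it. It *survives* an ordering $t_1,t_2,\dots$ of $T$ if the vector $\nu_{t_i}=\varepsilon^i$ spares it for all small $\varepsilon>0$. It is *fragile* if it survives some ordering but is not sturdy.

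These properties depend only on payoffs. By (2), singletons are sturdy. The following estimate underlies all our general results.

**Lemma 2.4.** *In any simple game there are constants $C\ge\max\{1,\bar r\}$ and $R>1$ with the following properties, for all $x\gg0$ and all $S$.*

*(a) We have $g(x)/C\le\ell(x)\le Cg(x)$, where*
$$g(x)=\max\Big\{\min_{\theta\in S}x_\theta:\ S\text{ is not spared by }x_{\Theta\setminus S}\Big\}$$
*and the maximum of the empty set is zero.*

*(b) If $x_T$ spares $S$ and $\min_{\theta\in S}x_\theta\ge C|x_T|$, then $\ell(x)\le C|x_T|$.*

*(c) The vectors that spare $S$ are the strictly positive vectors in a finite union of closed polyhedral cones. If $\nu_{t_i}\ge R\nu_{t_{i+1}}$ for all $i$, then $\nu$ spares $S$ if and only if $S$ survives the ordering $t_1,t_2,\dots$.*

*Proof.* See Appendix A.1. ∎

Taking $S=\Theta$ shows that $\ell$ is identically zero if $\Theta$ is sturdy, and everywhere positive otherwise.

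We use three standard facts about samples (Cover and Thomas 2006, Section 11.1). Let $H$ denote entropy and let $d_\theta(q)=D(q\|P_\theta)$ denote relative entropy. Samples of length $k$ have at most $(k+1)^{|Y|}$ empirical frequencies $q\in\Delta(Y)$. Each such frequency belongs to between $(k+1)^{-|Y|}e^{kH(q)}$ and $e^{kH(q)}$ samples. Each of those samples satisfies
$$P_\theta(y)=e^{-k[H(q)+d_\theta(q)]}.\tag{3}$$
We call these facts the *frequency bounds*.

## 3 When Better Evidence Is Eventually Better

Let $\mathcal N$ be the family of sets that are not sturdy, and let
$$\chi_S(\zeta)=\min_{q\in\Delta(Y)}\max_{\theta\in S}D(q\|P_\theta).$$
This number is positive when $|S|\ge2$. For a pair of states it is their Chernoff information.

**Theorem 3.1.** *In a simple game with no fragile set:*

1. *The game rewards better evidence.*
2. *For each prior and experiment $\zeta$ there is a $J$ such that $W_{k+j}(\zeta)\ge W_k(\zeta)$ for all $k\ge0$ and $j\ge J$.*
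3. *Unless $\ell\equiv0$, for each prior and experiment,*
$$\lim_{k\to\infty}-\tfrac1k\log L_k(\zeta)=\min_{S\in\mathcal N}\chi_S(\zeta).$$

We first identify games to which the theorem applies.

**Lemma 3.2.** *A simple game has no fragile set if*

1. *there are at most three states; or*
2. *there are no ties, and either (i) the game is cheap talk or (ii) there are at most two messages.*

*Proof.* Singletons are sturdy. If $|T|\le1$, all positive vectors on $T$ are proportional, so $S$ is not fragile. This covers every $S$ when $n\le3$.

For part 2, suppose some vector spares $S$. We show that $S$ is sturdy. By Appendix A.1, there is a receiver strategy $\rho$ under which each $\theta\in S$ has an optimal message $m(\theta)$ that is answered with $a(\theta)$. Let $M_0$ be the set of these messages.

If the actions $a(\theta)$, $\theta\in S$, all coincide, then $S$ is sturdy because $\ell\le h$. Otherwise, with two messages, $M_0=M$. Under cheap talk, fix $\theta_0\in S$ and change $\rho$ so that every message outside $M_0$ is answered with $a(\theta_0)$. In both cases, every type now has an optimal message in $M_0$.

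Let each $\theta\in S$ send $m(\theta)$, and let every other type send an optimal message in $M_0$. At $(\mathbf 1_S,\varepsilon\nu)$ with $\varepsilon$ small, the answers to $M_0$ remain optimal because there are no ties. Any unsent message is attributed to $\theta_0$. This is an equilibrium with loss $O(\varepsilon)$. ∎

For example, take cheap talk with no ties and $|M|\ge|A|$. Say that $\theta$ *envies* $\theta'$ if type $\theta$ strictly prefers $a(\theta')$ to $a(\theta)$. A strategy $\rho$ as above exists exactly when there is no envy within $S$. Since $\chi_S$ increases with $S$, the rate in Theorem 3.1 is the smallest Chernoff information of a pair in which one state envies the other.

Next we remove the sender from the problem. Let
$$E_k(S)=\sum_{y\in Y^k}\min_{\theta\in S}P_\theta(y),\qquad E_k=\sum_{S\in\mathcal N}E_k(S).$$
The sequence $E_k(S)$ is nonincreasing, because a sum of minima is at most the minimum of the sums. By the frequency bounds,
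$$E_k(S)=e^{-k\chi_S(\zeta)+o(k)}.\tag{4}$$

**Lemma 3.3.** *Suppose no set is fragile. For each prior and experiment there is a $c\ge1$ such that $E_k/c\le L_k\le cE_k$ for all $k\ge0$.*

*Proof.* The upper bound follows from Lemma 2.4(a). The lower bound rests on the fact that a bounded number of further draws can pull apart the odds of all states. Details are in Appendix A.2. ∎

**Lemma 3.4.** *Let $|S|\ge2$.*

*(a) If $\zeta'$ is a strict garbling of $\zeta$, then $\chi_S(\zeta')<\chi_S(\zeta)$.*

*(b) For each $\eta>0$ there is a $j$ such that $E_{k+j}(S)\le\eta E_k(S)$ for all large $k$.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 3.1.* We may assume $\ell\not\equiv0$. Part 3 follows from Lemma 3.3 and (4). Part 1 follows from part 3 and Lemma 3.4(a).

For part 2, Lemma 3.4(b) and monotonicity give $j_0,k_0$ such that $E_{k+j_0}\le c^{-2}E_k$ for $k\ge k_0$. Hence, for $k\ge0$ and $j\ge j_0+k_0$,
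$$L_{k+j}\le cE_{k+k_0+j_0}\le E_{k+k_0}/c\le E_k/c\le L_k.\qquad∎$$

## 4 When Better Evidence Is Not Eventually Better

**Theorem 4.1.** *Suppose a simple game has a fragile set. For every integer $N\ge1$ there are an experiment $\zeta$ and a strict garbling $\zeta'$ such that, for every prior and all sufficiently large $k$,*
$$W_k(\zeta')>\max_{0\le j\le Nk}W_j(\zeta).$$
*Consequently, a simple game rewards better evidence if and only if it has no fragile set.*

*Proof.* We make the states of the fragile set $S$ hard to tell apart under both experiments. Under $\zeta'$, samples that point to $S$ put the other states in an order that $S$ survives, so the sender resolves the remaining doubt. Under $\zeta$, extra evidence cancels this ordering, and communication fails too often. Appendix A.4 gives the construction. ∎

The conditions in Lemma 3.2, and the restriction to simple games, cannot be dropped.

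**Theorem 4.2.** *Each of the following classes contains a game that does not reward better evidence:*

1. *simple games with no ties, four states, three messages and two actions;*
2. *simple cheap talk games with ties, four states, three actions and any given number $|M|\ge2$ of messages;*
3. *non-simple games with two states, two messages and two actions.*

The next three lemmas prove the three parts. For the first two, it is enough to exhibit a fragile set.

**Lemma 4.3.** *The first class contains a game with a fragile set.*

*Proof.* A firm wants to hire types $g_1,g_2$ and reject types $b_1,b_2$. Each mistake costs it $1$. Every type gains $10$ from being hired and pays the following message costs.

| Type | $m_1$ | $m_2$ | $m_3$ |
|---|---|---|---|
| $g_1$ | 5 | 0 | 2 |
| $b_1$ | 20 | 0 | 8 |
| $g_2,\ b_2$ | 20 | 20 | 0 |

Types $g_2$ and $b_2$ always send $m_3$. If $x_{b_2}\ge x_{g_2}$, there is an equilibrium in which $g_1$ sends $m_1$, $b_1$ sends $m_2$, and the firm hires only after $m_1$. Its loss is $x_{g_2}$. So $S=\{g_1,b_1\}$ survives the ordering $b_2,g_2$.

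Now let $x_{g_2}>x_{b_2}$. In any equilibrium, let $p$ be the probability of hiring after $m_3$.

- If $p\ge0.9$, type $b_1$ can secure a payoff of $1$. He is therefore hired with probability at least $0.1$.
- If $p<0.9$, type $b_1$ must sometimes send $m_3$, since otherwise hiring would be strictly optimal there. So $p\ge0.8$, and $b_1$ weakly prefers $m_3$ to $m_2$. Type $g_1$ then strictly prefers $m_3$ to both other messages, and is rejected with probability above $0.1$.

In both cases the loss is at least $0.1\min\{x_{g_1},x_{b_1}\}$, so $S$ is not sturdy. ∎

**Lemma 4.4.** *The second class contains a game with a fragile set.*

*Proof.* The states are $s_1,s_2,t_1,t_2$, and a wrong action costs the receiver $1$. Action $a$ is right in $s_1$ and $t_1$, action $a'$ is right in $s_1$ and $t_2$, and action $b$ is right in $s_2$. Type $s_2$ gets $0,2,1$ from $a,a',b$, respectively. Every other type gets $1,1,0$.

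If $x_{t_1}\ge x_{t_2}$, there is an equilibrium in which $s_2$ separates and gets $b$, while the others pool and get $a$. Unsent messages are answered with $a$. The loss is $x_{t_2}$, so $S=\{s_1,s_2\}$ survives the ordering $t_1,t_2$.

If $x_{t_2}>x_{t_1}$, then in any equilibrium some message carries more weight on $t_2$ than on $t_1$. Action $a$ is not optimal after it. Let it be answered with $b$ with probability $p$ and with $a'$ otherwise.

- If $p\ge1/2$, every message leads to $b$ with probability at least $1/2$, since $t_2$ is optimizing. The loss is at least $x_{s_1}/2$.
- If $p<1/2$, type $s_2$ can secure $3/2$, so he gets $a'$ with probability at least $1/2$. The loss is at least $x_{s_2}/2$.

Thus $S$ is not sturdy. ∎

**Lemma 4.5.** *The third class contains a game in which every strict garbling is eventually strictly preferred to the original experiment.*

*Proof.* The receiver gets $1$ for guessing the state, plus $1$ if the message is $m_1$. The sender gets $0$ from $m_2$. From $m_1$ he gets $-1$ if the guess is right and $1$ otherwise.

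Suppose $m_1$ is sent and induces the belief $(p,1-p)$. Its senders average $1-2\max\{p,1-p\}$, which must be nonnegative. So $m_1$ carries the same weight $z\le\min\{\mu,1-\mu\}$ from each state, and the receiver gets $\max\{\mu,1-\mu\}+2z$. The largest $z$ occurs in an equilibrium in which she guesses uniformly after $m_1$.

Hence $V(\mu)=1+\min\{\mu,1-\mu\}$. By (4), $W_k(\zeta)=1+e^{-k\chi_\Theta(\zeta)+o(k)}$. Apply Lemma 3.4(a). ∎

Part 2 of Theorem 3.1 can also fail: many more draws of the *same* experiment may hurt, at arbitrarily large sample sizes.

**Lemma 4.6.** *There is a simple game with four states and no ties with the following property. For every $N\ge1$ there is a binary experiment such that, on an open set of priors, $W_k>W_j$ for all large odd $k$ and all even $j\le Nk$.*

*Proof.* The receiver's losses $r(a,\theta)$ are:

| Action | $s_1$ | $s_2$ | $t_1$ | $t_2$ |
|---|---|---|---|---|
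| $a_1$ | 0 | 1 | 1 | 1 |
| $a_2$ | 1 | 0 | 1 | 1 |
| $b_1$ | 1 | 1 | 0 | 3 |
| $b_2$ | 1 | 1 | 3 | 0 |

There are three messages. Type $t_i$ gets $1$ from $m_3$. Type $s_i$ gets $1$ from $m_i$, and gets $2$ from $m_3$ if it is answered with $a_1$ or $a_2$. All other sender payoffs are $0$.

If $x_{t_1}/x_{t_2}\in(1/2,2)$, neither $b_i$ can be optimal after $m_3$. All types then send $m_3$, and $\ell(x)\ge\min_i x_{s_i}$. At other ratios there is an equilibrium in which $s_i$ sends $m_i$, so $\ell(x)\le3\min_i x_{t_i}$.

Toss a coin whose probability of heads is $\frac12-\varepsilon,\frac12+\varepsilon,\frac14,\frac34$ in the four states. Let $\mu_0(t_1)/\mu_0(t_2)\in(2/3,3/2)$. For odd $k$, the ratio $x_{t_1}/x_{t_2}$ never lies in $(1/2,2)$, so
$$L_k\le3\sum_y\sqrt{P_{t_1}(y)P_{t_2}(y)}=3(3/4)^{k/2}.$$
For even $j$, the samples with $j/2$ heads give
$$L_j\ge\min_\theta\mu_0(\theta)\,\frac{(1-4\varepsilon^2)^{j/2}}{j+1}.$$
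Choose $\varepsilon>0$ small enough that $(1-4\varepsilon^2)^N>3/4$. ∎

## 5 How Fast the Loss Vanishes

In the last example, $-\frac1k\log L_k$ has no limit. With enough signals, this is exceptional.

Say that $d\in\mathbb R^T$ *breaks* $S$ if, for every $\nu$ in some nonempty open set of positive vectors, $(\nu_te^{-kd_t})_{t\in T}$ fails to spare $S$ for all large $k$. As Appendix A.5 shows, this depends only on the ranking of the entries of $d$, including ties. So the game enters the next formula through a finite list of sets and rankings.

**Theorem 5.1.** *Fix a simple game with $\ell\not\equiv0$ and a signal set with $|Y|>n$. For Lebesgue almost every experiment on $Y$, and then for almost every prior,*
$$\lim_{k\to\infty}-\tfrac1k\log L_k(\zeta)=\min_S\ \inf\Big\{\max_{\theta\in S}D(q\|P_\theta):\ q\in\Delta(Y),\ \big(D(q\|P_t)\big)_{t\in T}\text{ breaks }S\Big\},$$
*where $\inf\emptyset=\infty$.*

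*Proof.* See Appendix A.5. ∎

The objective is the statistical cost of keeping $S$ in contention. The constraint says that the same sample must also stop the sender from helping. Garbling cannot raise the unconstrained minimum $\chi_S$, but it can make the constraint more costly to meet.

## 6 Conclusion

In finite simple games, plentiful evidence restores the receiver's preference for strictly better experiments exactly when no set is fragile. The harm in Whitmeyer's three-state example is therefore a small-sample effect, while the harm in Lemma 4.3 persists.

Our results use the receiver-optimal equilibrium and leave off-path beliefs unrestricted. We have not studied refinements. Nor have we determined when the batch of $J$ draws in Theorem 3.1 can eventually be replaced by a single draw.

## A Proofs

### A.1 Lemma 2.4 Proof

**Step 1: a finite description of $\ell$.** Call a receiver strategy $\rho$ *admissible* if each answer $\rho_m$ is a best reply to some belief. Let $X_m(\rho)$ be the set of vectors $z\ge0$ such that

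- $m$ is optimal against $\rho$ for every type in the support of $z$, and
- every action in the support of $\rho_m$ minimizes $\sum_\theta r(a,\theta)z_\theta$.

This is a polyhedral cone on which $h$ is linear. It is determined by a set of states and a set of actions, so only finitely many such cones occur.

An equilibrium at $x\gg0$ amounts to an admissible $\rho$ and a decomposition $x=\sum_m z^m$ with $z^m\in X_m(\rho)$. Type $\theta$ sends $m$ with probability $z^m_\theta/x_\theta$, and the loss is $\sum_m h(z^m)$.

Let $K(\rho)$ be the set of beliefs that span an extreme ray of some $X_m(\rho)$. Let $\mathcal K$ be the finite family of these sets, for admissible $\rho$. Then
$$\ell(x)=\min\Big\{\sum_{p\in K}\lambda_ph(p):\ K\in\mathcal K,\ \lambda\ge0,\ \sum_{p\in K}\lambda_pp=x\Big\}.\tag{5}$$

Suppose $p\in X_m(\rho)$ and $h(p)=0$. Then $\rho_m$ is optimal in every state $\theta$ in the support of $p$, so the point mass $\delta_\theta$ lies in $X_m(\rho)$. An extreme $p$ with $h(p)=0$ is therefore a point mass.

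Among the finitely many beliefs in $\bigcup\mathcal K$, choose $\gamma>0$ below every positive value of $h$, and let $\beta$ be the smallest positive coordinate.

**Step 2: two bounds.** Let $G_S$ be the union of the projections of $\operatorname{cone}(K)$ onto $\mathbb R^T$, over those $K\in\mathcal K$ that contain $\delta_\theta$ for every $\theta\in S$.

Suppose $x_T\notin G_S$. A minimizing $K$ in (5) then omits $\delta_\theta$ for some $\theta\in S$. Every $p\in K$ with $p_\theta>0$ has $h(p)\ge\gamma$, so
$$\ell(x)\ge\gamma\sum_p\lambda_pp_\theta=\gamma x_\theta\ge\gamma\min_{s\in S}x_s.\tag{6}$$

Suppose instead that $x_T\in G_S$ and $\min_{\theta\in S}x_\theta\ge C_0|x_T|$, where $C_0=\max\{1,\bar r\}/\beta$. For a suitable $K$, write $x_T=\sum_p\lambda_pp_T$, using only beliefs with $p_T\ne0$. Then $\sum_p\lambda_p\le|x_T|/\beta$, so $\sum_p\lambda_pp_\theta\le x_\theta$ for $\theta\in S$. Supply the remaining weight with the point masses $\delta_\theta$, which cost nothing. By (5),
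$$\ell(x)\le C_0|x_T|.\tag{7}$$

Applying (6) and (7) at $(\mathbf 1_S,\varepsilon\nu)$ shows that $\nu$ spares $S$ if and only if $\nu\in G_S$. This proves (b), the lower bound in (a), and the first assertion of (c). It also shows that if some vector spares $S$, then some $K(\rho)$ contains every $\delta_\theta$ with $\theta\in S$. This is the fact used in Lemma 3.2.

**Step 3: orderings.** Describe the cones that make up $G_S$ by inequalities $f\ge0$, with $f$ in a finite set $\mathcal F_S$ of nonzero linear forms on $\mathbb R^T$. If $R$ is large and $\nu_{t_i}\ge R\nu_{t_{i+1}}$ for all $i$, each $f(\nu)$ has the sign of the first nonzero coefficient of $f$. So either all such vectors spare $S$ or none does. This completes (c).

**Step 4: the upper bound in (a).** Label the states so that $x_1\ge\dots\ge x_n$, and put $\tau_i=\sum_{t>i}x_t$. Let $j$ be the first index for which $(x_{j+1},\dots,x_n)$ does not spare $\{1,\dots,j\}$. If there is none, (7) with $S=\Theta$ gives $\ell(x)=0$. Otherwise $j\ge2$ and $\tau_{j-1}\le nx_j\le ng(x)$.

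Start at $i=j-1$. If $x_i\ge C_0\tau_i$, then (7) gives $\ell(x)\le C_0\tau_i$. If not, then $\tau_{i-1}\le(1+C_0)\tau_i$, and we lower $i$ by one. At $i=1$, the bound $\ell(x)\le C_0\tau_1$ holds by (2). Hence $\ell(x)\le nC_0(1+C_0)^ng(x)$. ∎

### A.2 Lemma 3.3 Proof

If $\ell\equiv0$, then $\mathcal N$ is empty and both sides vanish. Suppose otherwise. Only sets in $\mathcal N$ enter the definition of $g$, so (1) and Lemma 2.4(a) give the upper bound.

For $\theta\ne\theta'$, the vector $\log(P_\theta/P_{\theta'})\in\mathbb R^Y$ is not constant. We can therefore choose $e\in\mathbb Z^Y$, with entries summing to zero, such that
$$|e\cdot\log(P_\theta/P_{\theta'})|>2\log R\quad\text{for all }\theta\ne\theta'.$$
Let $z^+$ and $z^-$ be samples whose signal counts are the positive and negative parts of $e$. They have equal length. For $i=0,\dots,\binom n2$, let $z_i$ consist of $i$ copies of $z^+$ and $\binom n2-i$ copies of $z^-$. The $z_i$ have a common length $b$.

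Fix $y\in Y^k$. For each pair of states, $\log[x_\theta(yz_i)/x_{\theta'}(yz_i)]$ is an arithmetic progression in $i$, with step larger than $2\log R$ in absolute value. It lies in $[-\log R,\log R]$ for at most one $i$. There are more indices than pairs, so for some $i$ any two entries of $x(yz_i)$ differ by a factor above $R$.

A set $S\in\mathcal N$ is not fragile, so it survives no ordering. By Lemma 2.4(c), $x_T(yz_i)$ does not spare it. By Lemma 2.4(a),
$$\ell(x(yz_i))\ge c_0\min_{\theta\in S}P_\theta(y),$$
where $c_0>0$ does not depend on $k$ or $y$. Summing over $y$ gives
$$L_{k+b}\ge c_0E_k(S)\ge c_0E_{k+b}(S).$$
Averaging over $S\in\mathcal N$ proves the lower bound for samples of length at least $b$. The finitely many shorter lengths are covered by enlarging $c$, since every $L_k$ is positive. ∎

### A.3 Lemma 3.4 Proof

The function $\max_{\theta\in S}d_\theta(q)$ is strictly convex, so it has a unique minimizer $Q$, with value $\chi>0$. Moreover $Q$ has full support. Otherwise, mixing it slightly with the uniform distribution would lower every $d_\theta$, since $u\log u$ has slope $-\infty$ at zero.

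**(a)** By the log-sum inequality,
$$D(Q\Gamma\|P_\theta\Gamma)\le D(Q\|P_\theta)\le\chi\qquad(\theta\in S).$$
Equality in the first step requires $Q/P_\theta$ to agree on any two merged signals. If that held for two states $\theta,\theta'$, then $P_\theta/P_{\theta'}$ would also agree on merged signals, contrary to Definition 2.1.

So at most one $\theta\in S$ has $D(Q\Gamma\|P'_\theta)=\chi$. If there is one, move $Q\Gamma$ slightly toward that $P'_\theta$. All the divergences are then below $\chi$.

**(b)** Fix $j$. Draw $(y,z)\in Y^k\times Y^j$ with probability
$$\min_{\theta\in S}P_\theta(yz)\big/E_{k+j}(S).$$
By the frequency bounds and the uniqueness of $Q$, the frequency of $yz$ converges to $Q$ in probability as $k\to\infty$. The law is exchangeable, so the distribution of $z$ converges to the product distribution $Q^j$.

Let $\theta(y)$ minimize $P_\theta(y)$ over $S$. By (3), with probability tending to one it lies in $S_0=\{\theta\in S:d_\theta(Q)=\chi\}$. Since $\min_{\theta\in S}P_\theta(yz)\le P_{\theta(y)}(y)P_{\theta(y)}(z)$,
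$$E_k(S)=\sum_{y,z}P_{\theta(y)}(y)Q^j(z)\ge\sum_{y,z}\Big(\min_{\theta\in S}P_\theta(yz)\Big)\frac{Q^j(z)}{P_{\theta(y)}(z)}.$$
Therefore
$$\liminf_{k\to\infty}\frac{E_k(S)}{E_{k+j}(S)}\ge\mathbb E_{z\sim Q^j}\Big[\min_{\theta\in S_0}\frac{Q^j(z)}{P_\theta(z)}\Big].$$
By the law of large numbers, $\frac1j\log[Q^j(z)/P_\theta(z)]\to\chi$ in probability for each $\theta\in S_0$. The right side thus tends to infinity with $j$. ∎

### A.4 Theorem 4.1 Proof

Let $S$ be fragile, and let $t_1,t_2,\dots$ be an ordering that it survives.

**The experiments.** Let $Y=\{0\}\cup\{\theta^+,\theta^-:\theta\in\Theta\}$. Let $U$ be the uniform distribution on $Y$, and put $w=1/(2n+1)$. Given strengths $\alpha_\theta\in(0,1)$, set
$$P_\theta(\theta^\pm)=w(1\pm\alpha_\theta),\qquad P_\theta(y)=w\ \text{ for all other signals }y.$$
Then $D(U\|P_\theta)=-w\log(1-\alpha_\theta^2)$, which increases with $\alpha_\theta$. Lowering every strength to some $\alpha'_\theta\in(0,\alpha_\theta)$ is a strict garbling: swap $\theta^+$ and $\theta^-$ with probability $(1-\alpha'_\theta/\alpha_\theta)/2$.

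By Lemma 2.4(c), the positive vectors that do not spare $S$ form a nonempty open cone. Choose $\nu^*$ and $\eta>0$ so that this cone contains every $\nu$ with $|\log\nu_t-\log\nu^*_t|\le\eta$ for all $t\in T$. Define $\bar\alpha$ by $(1+\bar\alpha)/(1-\bar\alpha)=e^\eta$.

- Experiment $\zeta$ has strength $\varepsilon$ on $S$ and $\bar\alpha$ on $T$.
- Experiment $\zeta'$ has strength $\varepsilon/2$ on $S$ and fixed strengths $0<\alpha'_{t_1}<\alpha'_{t_2}<\dots<\bar\alpha$ on $T$.

We choose $\varepsilon$ at the end.

**The loss under $\zeta'$.** Write $d'_\theta(q)=D(q\|P'_\theta)$. Let $\varphi_1(q)$ be the second smallest of these $n$ numbers, counted with multiplicity. Let $\varphi_2(q)$ be the smallest of the gaps
$$d'_{t_1}(q)-\max_{\theta\in S}d'_\theta(q),\qquad d'_{t_{i+1}}(q)-d'_{t_i}(q).$$
Both functions are jointly continuous in $(q,\varepsilon)$, including at $\varepsilon=0$. There, $\varphi_1$ vanishes only at $U$, and $\varphi_2(U)>0$. By compactness there are $c,\varepsilon_0>0$ such that $\max\{\varphi_1(q),\varphi_2(q)\}\ge c$ for all $q$ and all $\varepsilon\le\varepsilon_0$.

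Take a sample $y$ with frequency $q$, and write $x=x(y)$.

- If $\varphi_1(q)\ge c$, then (2) and (3) give $\ell(x)\le Ce^{-k[H(q)+c]}$.
- If $\varphi_2(q)\ge c$, then for $k$ above a threshold independent of $q$, we have $x_{t_i}\ge Rx_{t_{i+1}}$ for all $i$ and $\min_{\theta\in S}x_\theta\ge C|x_T|$. Lemma 2.4(c) and (b) give $\ell(x)\le C|x_T|\le Ce^{-k[H(q)+c]}$.

Hence, for large $k$,
$$L_k(\zeta')\le C(k+1)^{|Y|}e^{-ck}.\tag{8}$$

**The loss under $\zeta$.** Given the prior, choose integers $v_t$ with
$$|\log\mu_0(t)+\eta v_t-\log\nu^*_t|\le\eta\qquad(t\in T).$$
For large $j$, put $b=\lfloor wj\rfloor$. Consider the samples of length $j$ in which $t^\pm$ occurs $b\pm v_t$ times for $t\in T$, each $\theta^\pm$ occurs $b$ times for $\theta\in S$, and all other draws are $0$. For these samples,
$$x_t=w^j(1-\bar\alpha^2)^b\,\mu_0(t)e^{\eta v_t}\qquad(t\in T),$$
so $x_T$ does not spare $S$. Their frequency tends to $U$. By Lemma 2.4(a) and the frequency bounds,
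$$\liminf_{j\to\infty}\tfrac1j\log L_j(\zeta)\ge w\log(1-\varepsilon^2).\tag{9}$$

**Comparison.** Choose $\varepsilon\in(0,\varepsilon_0]$ and $c'$ with $-w\log(1-\varepsilon^2)<c'<c/N$. Neither experiment depends on the prior. Every $L_j(\zeta)$ is positive, so (9) gives a $c_1>0$ with $L_j(\zeta)\ge c_1e^{-c'j}$ for all $j\ge0$. For $j\le Nk$ this is at least $c_1e^{-c'Nk}$, which eventually exceeds the right side of (8).

The final assertion of the theorem follows from the case $N=1$ and Theorem 3.1. ∎

### A.5 Theorem 5.1 Proof

Let $B_k(S)$ be the set of frequencies of samples $y\in Y^k$ for which $x_T(y)$ does not spare $S$. Let $B(S)$ be the set of $q$ for which $(d_t(q))_{t\in T}$ breaks $S$. By Lemma 2.4(a) and the frequency bounds,
$$-\tfrac1k\log L_k=\min_S\ \min_{q\in B_k(S)}\ \max_{\theta\in S}d_\theta(q)+o(1).$$
By continuity and compactness, it suffices to prove three statements for each $S$:

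1. Every subsequential limit of points $q_k\in B_k(S)$ lies in $B(S)$.
2. Every full-support point of $B(S)$ is the limit of points $q_k\in B_k(S)$, defined for all large $k$.
3. Full-support points are dense in $B(S)$.

For $S=\Theta$ these are immediate, since $B(\Theta)=\Delta(Y)$ and $B_k(\Theta)$ contains every frequency. Let $T\ne\emptyset$.

**Leading parts.** For $f\in\mathcal F_S$ and $d\in\mathbb R^T$, let $f^d$ retain only those nonzero terms of $f$ whose $d_t$ is smallest. Suppose $\nu\gg0$ and $f^d(\nu)\ne0$ for every $f$. Then, for all large $k$, each $f\big((\nu_te^{-kd_t})_t\big)$ has the sign of $f^d(\nu)$. This holds uniformly in a neighborhood of $\nu$.

Such vectors $\nu$ are dense. So $d$ breaks $S$ if and only if, for one of them, the signs of the $f^d(\nu)$ violate a defining inequality of every cone in $G_S$. In particular, breaking depends only on the ranking of the entries of $d$.

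**Statement 1.** Fix the experiment. Let $\tilde f$ be any nonzero form obtained by retaining some terms of a form in $\mathcal F_S$. We claim that for almost every prior there is a $c>0$ such that, for all large $k$ and all $y\in Y^k$,
$$|\tilde f(x_T(y))|\ge c\,k^{-|Y|-2}\max_{t\in\operatorname{supp}\tilde f}P_t(y).\tag{10}$$
This property is invariant under rescaling the prior, so we may draw $\mu_0$ from the unit cube. For given $y$, the ratio of $\tilde f(x_T(y))$ to the maximum in (10) is linear in $\mu_0$. One of its coefficients is bounded away from zero, uniformly in $y$ and $k$. So the priors that violate (10) with $c=1$ have measure $O(k^{-|Y|-2})$. There are at most $(k+1)^{|Y|}$ frequencies, and the Borel–Cantelli lemma proves the claim.

Now let samples $y_k$ have frequencies $q_k\in B_k(S)$ converging to $q$ along a subsequence, and put $d=(d_t(q))_{t\in T}$. By (3), the terms of $f-f^d$ at $x_T(y_k)$ are exponentially smaller than the terms of $f^d$. By (10), for large $k$ the forms $f$ and $f^d$ have the same nonzero sign at $x_T(y_k)$, for every $f\in\mathcal F_S$. Taking $\nu=x_T(y_k)$ for one such $k$ shows that $d$ breaks $S$.

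**Statement 2.** For almost every experiment, the vectors
$$\big(e\cdot\log P_\theta\big)_{\theta\in\Theta},\qquad e\in\mathbb Z^Y,\quad\textstyle\sum_ye_y=0,\tag{11}$$
are dense in $\mathbb R^\Theta$ modulo constants. Indeed, for a fixed signal $y_0$, the numbers $\log[P_\theta(y)/P_\theta(y_0)]$ with $y\ne y_0$ are free coordinates on the space of experiments. They supply $|Y|-1\ge n$ generators in a space of dimension $n-1$. For almost every choice, $n-1$ generators form a basis, and the coordinates of another in that basis, together with $1$, are rationally independent. Kronecker's approximation theorem then gives density.

Let $q\in B(S)$ have full support, and put $d=(d_t(q))_{t\in T}$. By the argument on leading parts, there is a nonempty open set $O$ such that, for all large $k$, no vector $(\nu_te^{-kd_t})_t$ with $\nu\in O$ spares $S$.

Round $kq$ to a vector of counts with sum $k$. For a sample with these counts,
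$$\log x_T=-kd-kH(q)\mathbf 1+u_k,$$
where $u_k$ is bounded. By density and compactness, finitely many vectors $e$ in (11) suffice to move every $u_k$ into $\log O$ modulo constants. Add the appropriate $e$ to the counts. They remain nonnegative for large $k$, because $q$ has full support. The resulting frequencies lie in $B_k(S)$ and converge to $q$.

**Statement 3.** Given a forest on $\Theta$ with $j\ge1$ edges, form the $j\times|Y|$ matrix with a row $\log(P_\theta/P_{\theta'})$ for each edge $\{\theta,\theta'\}$. Since $j<|Y|$, the probabilities of any $j$ signals can be varied freely in each state. So each $j\times j$ minor is an analytic function of the experiment that is not identically zero. For almost every experiment, all these minors are nonzero.

Let $q\in B(S)$ have support $Y_0$. If the numbers $d_t(q)$, $t\in T$, have no ties, every nearby frequency has the same ranking. Otherwise, choose a spanning tree on each class of tied states, with $j$ edges in total. The ties are the equations
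$$q\cdot\log(P_t/P_{t'})=0$$
along these edges. They have a nonzero solution supported on $Y_0$. The minor condition therefore forces $|Y_0|>j$, and the columns in $Y_0$ have rank $j$.

We can thus put small positive weights on the signals outside $Y_0$, restore the equations by a small change within $Y_0$, and normalize. The result has full support, is close to $q$, and induces the same ranking of $T$. It lies in $B(S)$. ∎
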